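# Reasoning about Strategies with Bounded Recall: The Spectra of Epistemic Strategy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantics of Epistemic Strategy Logic (ESL) has a parameter $\gamma$, the number of most recent states on which a strategy may depend. We define the *recall spectrum* of a sentence in a finite model as the set of finite $\gamma$ at which it holds. For every $k\ge2$, we show that the spectra of sentences with $k$ quantifier blocks, the first existential, are exactly the sets whose unary encoding lies in level $\Sigma_k^E$ of the exponential hierarchy. Concurrent models with $k$ agents and a Boolean combination of reachability goals suffice to obtain them all. Hence it is undecidable whether the first agent wins such a two-agent game of perfect information for some recall bound imposed on both agents. For existential sentences, the spectra are the upward closed sets, and non-emptiness is decidable.

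## 1 Introduction

Logics for strategic reasoning must say how much agents remember. Strategy Logic [5, 10] is usually interpreted on strategies with perfect recall or with none. Belardinelli's Epistemic Strategy Logic [2] covers the whole range between the two: all quantifiers range over strategies that see the last $\gamma$ global states, where $1\le\gamma\le\omega$. In [2] the value of $\gamma$ is regarded as immaterial to the results, and is fixed once and for all.

In this paper we fix the model and the sentence instead, and let $\gamma$ vary. *Which sets of numbers arise as the recall bounds at which a sentence is true?* Models are finite and strategies have perfect information, so one might expect truth to stabilise, or at least to become periodic.

We show that, from one quantifier alternation onwards, the only constraint is the cost of evaluating the sentence by brute force. For $k\ge2$, a set $A$ is the spectrum of a sentence with $k$ quantifier blocks, the first existential, iff $\gamma\in A$ can be decided in time $2^{O(\gamma)}$ with the same pattern of alternations. For instance, there is a finite two-agent concurrent game that the first agent wins exactly when the common recall bound is prime. It follows that the existence of a suitable bound is undecidable, although model checking is decidable for each single $\gamma\le\omega$. We complete the classification by treating existential sentences.

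**Related Work.** Bounded recall has been studied for alternating-time logics in [1], and is used in [3] to approximate perfect recall under imperfect information. In ATL the bound restricts a coalition, while its opponents may behave arbitrarily, so more recall can only help to achieve a given goal. Vester [15] proves undecidability for ATL with finite-memory strategies, but under imperfect information. Laroussinie and Markey [8] discuss the effect of restricting all quantifiers, for memoryless strategies and the satisfiability problem. To our knowledge, recall spectra have not been characterised before for any strategy logic. The question is modelled on the spectrum problem of first-order logic [7].

We borrow two ideas. The first is the switch of Fortune, Hopcroft and Wyllie [6], which we use in a contracted form. The second is the use of de Bruijn sequences by players with bounded recall, familiar from repeated games [9, 12]. The new ingredient is a game in which one agent exploits the other's bounded recall to make him simulate a queue of length exactly $\gamma$.

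**Scheme of the paper.** Section 2 recalls ESL and Section 3 introduces recall spectra. Section 4 proves matching lower and upper bounds and derives the undecidability results. Section 5 concludes.

## 2 Epistemic Strategy Logic

We recall the framework of [2], restricted to finite models.

**Definition 1 (ECGM).** An *epistemic concurrent game model* $\mathcal P$ has finitely many agents. Each agent has a finite set of local states, a finite set of actions, and a protocol enabling a non-empty set of actions at each local state. Global states are tuples of local states. The model specifies an initial global state $s_0$, a deterministic transition function on enabled joint actions, and an interpretation of atomic propositions.

We write $S$ for the set of reachable states, and $s\sim_i s'$ if agent $i$ has the same local state in $s$ and $s'$. Any finite concurrent game can be presented as an ECGM, by giving each agent a copy of the game state as local state.

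**Definition 2 (Strategy).** Let $1\le\gamma\le\omega$. A *$\gamma$-recall strategy* for agent $i$ maps each non-empty finite sequence of at most $\gamma$ states to an action of $i$ enabled at its last state. The *window* of a run $\lambda$ at time $t$ consists of the last $\gamma$ states of $\lambda(0)\cdots\lambda(t)$, or all of them if there are fewer.

An assignment $\chi$ gives a strategy to each agent. Its outcome $out(s,\chi)$ is the run from $s$ in which all agents apply their strategies to the current window. We repeatedly use the following fact.

> **(R)** If an outcome has the same window at times $t<t'$, then it is periodic from $t$ on. In particular, it visits no new state after $t'$.

**Definition 3 (ESL).** Formulas are given by
$$\phi::=p\mid\neg\phi\mid\phi\to\phi\mid X\phi\mid\phi\,U\phi\mid K_i\phi\mid\exists x_i\,\phi .$$
For $\lambda=out(s,\chi)$, the non-propositional clauses of satisfaction are:

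- $(s,\chi)\models_\gamma X\psi$ iff $(\lambda(1),\chi)\models_\gamma\psi$;
- $(s,\chi)\models_\gamma\psi\,U\psi'$ iff for some $n$, $(\lambda(n),\chi)\models_\gamma\psi'$ and $(\lambda(j),\chi)\models_\gamma\psi$ for all $j<n$;
- $(s,\chi)\models_\gamma K_i\psi$ iff $(s',\chi)\models_\gamma\psi$ for all $s'\in S$ with $s'\sim_i s$;
- $(s,\chi)\models_\gamma\exists x_i\,\psi$ iff $(s,\chi[i\mapsto\sigma])\models_\gamma\psi$ for some $\gamma$-recall strategy $\sigma$ of $i$.

The operators $\forall$ and $F$ are the usual abbreviations. In a *sentence*, every temporal operator is in the scope of a quantifier for every agent. We write $\mathcal P\models_\gamma\phi$ if the sentence $\phi$ holds at $s_0$.

## 3 Recall Spectra

Let $\mathbb N^+=\{1,2,\dots\}$.

**Definition 4 (Spectrum).** The *recall spectrum* of a sentence $\phi$ in $\mathcal P$ is
$$Sp(\mathcal P,\phi)=\{\gamma\in\mathbb N^+\mid\mathcal P\models_\gamma\phi\}.$$

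We count positive occurrences of $\exists$ as existential and negative ones as universal. A sentence is $\Sigma_k$ if, along each branch of its syntax tree, the quantifiers form $k$ alternating, possibly empty blocks, the first existential. A *reachability goal* is a Boolean combination of formulas $Fp$ with $p$ atomic.

We write $\Sigma_k^E$ for the class of sets $A\subseteq\mathbb N^+$ such that $\gamma\in A$ is decided in time $2^{O(\gamma)}$ by an alternating Turing machine with $k$ blocks of moves, the first existential. Their complements form $\Pi_k^E$. These are the unary sets in the $k$-th level of the exponential hierarchy with linear exponent.

**Example.** At $s_0$ agent $A$ chooses between states $c_0$ and $c_1$, which form one $\sim_B$-class. Both lead to a state $w$. At $w$, agent $A$ names a bit $j$, while $B$ either waits, which keeps the run at $w$, or calls, which leads to a sink $d_j$. Consider
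$$\exists x_B\,\forall x_A\;X\big(K_B\,F(d_0\vee d_1)\wedge\neg K_B(c_0\leftrightarrow Fd_0)\big).$$
For finite $\gamma$, agent $B$ can call exactly at the window $w^\gamma$. Then $A$ gives the same answer from $c_0$ and from $c_1$, so the spectrum is $\mathbb N^+$. For $\gamma=\omega$ the sentence is false, as $A$ can always answer correctly. Thus an agent can use her own forgetting to detect that her opponent has forgotten.

## 4 Characterising Recall Spectra

### 4.1 Lower Bound

Fix $k\ge2$, and let $Q_1,\dots,Q_k$ be the alternating sequence of quantifiers that ends with $Q_k=\exists$. Let $\mathcal C_k$ be $\Sigma_k^E$ for odd $k$ and $\Pi_k^E$ for even $k$. We first represent the sets in $\mathcal C_k$ by queue machines, and then simulate these machines by ECGM.

**Definition 5 (Queue Machine).** A *queue machine* $M$ consists of:

- an alphabet $\Gamma=\{1,\dots,m\}$ with a distinguished blank $\square\in\Gamma$;
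- a finite set $Z$ of control states, including distinct initial states $z_1,z_2$ and halting states $f_1,f_2$;
- an *owner* in $\{1,\dots,k\}$ for each control state;
- a function $\Delta:(Z\setminus\{f_1,f_2\})\times\Gamma\times\{0,1\}\to Z\times\Gamma$.

We require that $k$ owns $z_1,z_2$ and that $\Delta(z_i,\square,0)=(z_i,\square)$.

In each step the machine removes the front symbol of its queue, receives a bit from the owner of its control state, changes state, and appends a symbol.

A *snapshot* is a triple $v=(z,fr(v),bk(v))$ in $V=Z\times\Gamma\times\Gamma$. It records the control state and the front and back symbols of the queue. Put $e_i=(z_i,\square,\square)$. For non-halting $z$, a bit $c$, and a guess $y$ of the next front symbol, put
$$\delta(v,c,y)=(z',y,a),\qquad\text{where }(z',a)=\Delta(z,fr(v),c).$$

Now let $\gamma\in\mathbb N^+$. A word $w_1\cdots w_\gamma\in V^\gamma$ is *good* if $fr(w_\gamma)=bk(w_1)$, and *bad* otherwise. An *$i$-computation* is a finite sequence of snapshots that starts with $e_i^\gamma$, proceeds by $\delta$, ends in control state $f_i$, and has only good factors of length $\gamma$. These factors are its *windows*.

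Given a window and a bit, exactly one guess $y$ makes the next window good. So computations describe the true behaviour of $M$ on a queue of length $\gamma$. The queue is initially blank, and its content at window $w_1\cdots w_\gamma$ is $bk(w_1)\cdots bk(w_\gamma)$.

**Definition 6 (Solution).** Let $h=(h_1,\dots,h_{k-1})$ be a tuple of tables $h_j:V^\gamma\to\{0,1\}$. A *solution* for $h$ consists of a 1-computation $\rho_1$ and a 2-computation $\rho_2$ such that:

1. at each non-final window $W$ whose last control state has owner $j<k$, the step is taken with the bit $h_j(W)$;
2. no window occurs twice, whether in the same computation or in different ones.

We let $L(M)=\{\gamma\mid Q_1h_1\cdots Q_{k-1}h_{k-1}:\ h\text{ has a solution}\}$.

**Lemma 1 (Queue Reduction).** *For every $A\in\mathcal C_k$ there is a queue machine $M$ with $L(M)=A$. It can be computed from an alternating machine for $A$ and its time bound.*

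*Proof.* The language $\{1^{2^\gamma}\mid\gamma\in A\}$ is in the corresponding level of the polynomial hierarchy. Truth of quantified Boolean formulas $Q_1X_1\cdots Q_kX_k\,C$, with $C$ in 3CNF, is complete for that level under logarithmic-space reductions [14, 16]. Hence one can compute in work space $O(\gamma)$ such a formula $\Phi_\gamma$ that is true iff $\gamma\in A$. We may assume that $C$ has at least one clause.

*The graph.* Following [6], we turn $\Phi_\gamma$ into a directed graph. Number the occurrences of literals in $C$ as $1,\dots,n$. Take vertices $a_0,\dots,a_n$ and $b_0,\dots,b_n$. For each occurrence $j$ and $\epsilon\in\{0,1\}$, take vertices $p_j^\epsilon,q_j^\epsilon,r_j^\epsilon$ and edges
$$a_j\to q_j^\epsilon\to r_j^\epsilon\to a_{j-1},\qquad b_{j-1}\to r_j^{1-\epsilon}\to p_j^\epsilon\to b_j,\qquad p_j^\epsilon\to q_j^\epsilon .\tag{1}$$
We call the last edge *lane $\epsilon$* of occurrence $j$.

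After $b_n$ we attach in series one gadget for each variable, then one for each clause, and finally a vertex $t_2$.

- The gadget for a variable $x$ starts at a vertex $u_x$ and has two branches. Branch $c$ passes through lane 0 of every occurrence made false by $x=c$.
- The gadget for a clause has three branches, each passing through lane 1 of one of its occurrences. An auxiliary vertex makes the branching binary.

Put $s_1=a_n$, $t_1=a_0$ and $s_2=b_0$. Every vertex other than $t_1,t_2$ has a 0-successor and a 1-successor, possibly equal. The owner of $u_x$ is $j$ if $x\in X_j$. All other vertices are owned by $k$.

Let $\alpha$ assign values to $X_1,\dots,X_{k-1}$. A path *respects* $\alpha$ if it takes branch $\alpha(x)$ at $u_x$ for these variables. We claim:

> (∗) $\alpha$ extends to a satisfying assignment of $C$ iff there are vertex-disjoint simple paths $\pi_1$ from $s_1$ to $t_1$ and $\pi_2$ from $s_2$ to $t_2$ that respect $\alpha$.

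Given a satisfying extension, route the two paths along the first two chains in (1), with $\epsilon=0$ for true occurrences and $\epsilon=1$ for false ones. This leaves lane 0 free at false occurrences and lane 1 free at true ones. So $\pi_2$ can continue through all the gadgets.

Conversely, let the paths be given. Suppose $a_{j-1}\in\pi_1$ and $b_{j-1}\in\pi_2$, as is the case for $j=1$. On $\pi_1$, the vertex $a_{j-1}$ is preceded by some $r_j^\epsilon$. This is preceded by $q_j^\epsilon$, because $b_{j-1}\in\pi_2$. By disjointness, $\pi_2$ must continue from $b_{j-1}$ through $r_j^{1-\epsilon}$, $p_j^\epsilon$ and $b_j$. Hence $q_j^\epsilon$ is preceded on $\pi_1$ by $a_j$.

By induction, $\pi_1$ and the part of $\pi_2$ up to $b_n$ use all the $a$-, $b$- and $r$-vertices, and both ends of one lane of each occurrence. The rest of $\pi_2$ can enter only the other lane. It must traverse that lane and leave by the gadget edge. So it passes through the gadgets in order, chooses an extension of $\alpha$, and selects in each clause an occurrence whose lane 0 it has not traversed. That occurrence is true. This proves (∗).

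*The machine.* Vertices have names of length $O(\gamma)$, and their owners and successors are computable in space $O(\gamma)$. By marking one cell and rotating its queue, a queue machine simulates a Turing machine with $\gamma$ tape cells. With a large enough alphabet, this provides the required space for every $\gamma\ge1$.

On receiving bit 1 in state $z_i$, our machine $M$ marks a cell and starts walking through the graph from $s_i$. It never returns to $z_1$ or $z_2$. On reaching $t_1$ or $t_2$ it halts in $f_1$ or $f_2$ respectively.

At any other vertex $u$, with owner $j$, it erases everything except the mark and the name of $u$, which it keeps in a fixed position. It then rotates the queue without changing it. It does so in a state $d_{j,0}$ until it has copied the marked cell, and in a state $d_{j,1}$ until it has copied that cell again, whereupon it enters $d_{j,2}$. State $d_{j,2}$ is owned by $j$, whose bit selects the successor of $u$. All remaining states are owned by $k$ and ignore the bit.

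Because of the full rotation, the window at $d_{j,2}$ depends only on $u$ and $\gamma$. Call it $W_u$. It displays the queue, so distinct vertices have distinct windows.

Given $h$, put $\alpha_h(x)=h_j(W_{u_x})$ for $x\in X_j$, $j<k$. A solution for $h$ traces two paths that respect $\alpha_h$. They are simple and disjoint, as no $W_u$ repeats.

Conversely, two such paths yield computations satisfying condition 1, in which bit 1 is supplied at $e_i^\gamma$. The bit matters only at the windows $e_i^\gamma$ and $W_u$, each of which is met at most once. Thus two occurrences of any window would have identical continuations. This is impossible within one finite computation. It is also impossible across the two, as $f_1\ne f_2$. So the computations form a solution.

As $h_j$ ranges over all tables, $\alpha_h$ ranges over all assignments to $X_j$. By (∗), $\gamma\in L(M)$ iff $\Phi_\gamma$ is true. ∎

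We now define an ECGM $\mathcal P_M$, independent of $\gamma$. Agent $k-1$ is the *guard* (she) and agent $k$ is the *runner* (he). The model cannot store the queue, so the runner supplies the guesses $y$, and he must be kept away from bad windows.

To this end the guard first leads the run on a *tour* through all bad windows. By (R), any later return to one of them traps the run in a cycle. She must in turn be prevented from blocking good windows. For this purpose the runner picks a colour, which she has to name whenever she writes a snapshot.

**Definition 7 (The Model $\mathcal P_M$).** Let $B$ be a set of $|V|+1$ *colours*. The states are:

- the initial state $s_0$ and the snapshots $v\in V$;
- *gates* $g_a^b$, for $1\le a\le m+2$ and $b\in B$;
- *markers* $\mu^b$, for $\mu\in\{\#,\ast\}\times\Gamma\times V$ and $b\in B$;
- absorbing *sinks* $end$ and $\bot_Y$, for $Y\subseteq\{1,\dots,m+2\}\times B$.

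Only gates and markers have a colour. Markers and gates with $a\le m$ are *auxiliary*. Gates with $a>m$ are *main*. The *phase* at a given time is the largest index $a$ of a gate visited so far.

Agents $1,\dots,k-2$ always play a bit. The runner plays a triple $(b,c,y)\in B\times\{0,1\}\times\Gamma$. At snapshots and auxiliary states he may instead play $stop$. Whenever a gate or marker is entered, its colour is the first component of his action.

State $s_0$ leads to $g_1$, and $g_{m+i}$ leads to $e_i$. At these states and at sinks the guard has one dummy action. At any other state $s$, her actions are as follows.

| Action | Enabled at | Next state | *Proper* for phase $a$ and colour $b$ iff |
|---|---|---|---|
| $pass(c)$ | snapshots | machine step | $a>m$ |
| $hold(b')$ | $e_1,e_2$ | $s$ | $b=b'$ |
| $put(v,b')$ | snapshots, auxiliary states | $v$ | $a\le m$, $b=b'$, and $a=bk(v)$ if $s$ is auxiliary |
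| $mark(\mu)$ | snapshots, auxiliary states | $\mu$ | $a\le m$, and $a\ne fr(s)$ if $s$ is a snapshot |
| $gate(a')$, $a'\le m+1$ | auxiliary states | $g_{a'}$ | always |

A *machine step* leads from control state $f_1$ to $g_{m+2}$, and from $f_2$ to $end$. Otherwise it leads to $\delta(s,c,y)$, where $c$ is the bit played by the owner of the control state and $y$ is the runner's guess.

If the runner plays $stop$, the next state is instead $\bot_Y$, where $Y$ is the set of pairs $(a,b)$ for which the guard's simultaneous action at $s$ is proper.

The runner *wins* a run if exactly one colour $b$ appears in it and one of the following holds:

- **(W1)** it visits neither $g_{m+1}^b$ nor a sink;
- **(W2)** it visits a sink $\bot_Y$ with $(a,b)\notin Y$, where $a$ is its final phase;
- **(W3)** it visits both $g_{m+2}^b$ and $end$.

This condition depends only on the set of visited states. With one proposition per state, it is expressed by a reachability goal $\theta_M$.

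For the next two lemmas, fix a finite $\gamma$ and strategies for agents $1,\dots,k-2$. Let $h_1,\dots,h_{k-2}$ be their restrictions to $V^\gamma$. All strategies have recall $\gamma$.

**Lemma 2 (Guard).** *If $(h_1,\dots,h_{k-1})$ has no solution for some table $h_{k-1}$, then the guard has a strategy against which no strategy of the runner wins.*

*Proof.* Let $N=|V|^\gamma$. Take a de Bruijn cycle [4], that is, a sequence $(u_j)$ over $V$, indexed modulo $N$, such that the words $U_j=u_j\cdots u_{j+\gamma-1}$ enumerate $V^\gamma$. Rotate it so that $U_N$ is the good word $e_1^\gamma$.

Fix $a\in\Gamma$ and $b\in B$. The *block* $D_j$ is $U_j$ if $U_j$ is bad and $bk(u_j)=a$. Otherwise $D_j$ is obtained from $U_j$ by replacing each letter $u$ with the marker $(\ast,a,u)^b$. Put
$$T_{a,b}=g_a^b\;(\#,a,u_0)^b\,D_1\;(\#,a,u_1)^b\,D_2\cdots(\#,a,u_{N-1})^b\,D_N,\qquad T_b=s_0\,T_{1,b}\cdots T_{m,b}.$$
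The windows of $T_b$ that lie in $V^\gamma$ are exactly the bad words, and each occurs once. No other window repeats either:

- A window containing $s_0$ or a gate is located by that state, which occurs only once.
- Any remaining window contains a marker, which gives $a$. If it has no $\#$-marker, it is a block $D_j$ and determines $j$.
- Otherwise it has exactly one $\#$-marker, carrying some $u_j$. For some $i$, this is followed by letters spelling $u_{j+1}\cdots u_{j+i}$ and preceded by letters spelling $u_{j+i+1}\cdots u_{j+\gamma-1}$. These determine $i$ and $U_j$, hence the position.

At each window of $T_b$ other than $s_0$, the guard plays the action $put(\cdot,b)$, $mark(\cdot)$ or $gate(\cdot)$ that produces the next state of $T_b\,g_{m+1}^b$. This is consistent across colours. Indeed, a window other than $s_0$ shared by two tours is a bad word, and is followed by the same $\mu$ in both. All these actions are proper, by the definition of the blocks and because $D_N$ consists of markers.

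At windows ending in $g_{m+i}^b\,e_i^{\,j}$ with $j\ge1$, she plays $hold(b)$. At good words $W$ she plays $pass(h_{k-1}(W))$. Elsewhere her strategy is arbitrary.

Suppose that the runner wins, with colour $b$. Stopping at a proper action loses, so the run begins with $T_b\,g_{m+1}^b$. Then (W1) fails and the run must reach a sink. By (R), no window repeats before the sink. In particular, no bad word occurs after the tour.

It follows that each main gate is followed by holds until the window is $e_i^\gamma$, and then by passes. These actions are proper, so (W2) fails and (W3) holds. The gate $g_{m+2}^b$ is visited only once, as otherwise $e_2^\gamma$ would repeat. The run is therefore
$$T_b\;g_{m+1}^b\;\rho_1\;g_{m+2}^b\;\rho_2\;end^{\,\omega},$$
where $(\rho_1,\rho_2)$ is a solution. This is a contradiction. ∎

**Lemma 3 (Runner).** *If $(h_1,\dots,h_{k-1})$ has a solution for every table $h_{k-1}$, then against every strategy of the guard some strategy of the runner wins.*

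*Proof.* Let $\sigma$ be the guard's strategy. Put $h_{k-1}(W)=c$ if $\sigma(W)=pass(c)$, and $h_{k-1}(W)=0$ if $\sigma(W)$ is not a pass. Let $(\rho_1,\rho_2)$ be a solution.

For a colour $b$, let the runner constantly play $(b,0,\square)$. Consider the first time at which a window repeats, or the guard's action is improper, or the state is $g_{m+1}^b$. Such a time exists because there are finitely many windows. No pass occurs earlier, so neither $g_{m+2}^b$ nor a sink has been reached.

If the window is a repeated one, the runner wins by (R) and (W1). If it is new and the action is improper, he changes his strategy to $stop$ at that window and wins by (W2).

We may thus assume that, for every $b$, this run begins with $T'_b\,g_{m+1}^b$, where $T'_b$ has pairwise distinct windows, phases at most $m$, and only proper actions. In particular:

> (†) In $T'_b$ the guard never passes, and each of her actions that leads to a snapshot names the colour $b$.

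*Claim.* If $W=w_1\cdots w_\gamma$ is good and $\sigma(W)$ is not a pass, then there is a colour $b$ such that $W$ is not a window of $T'_b$ and $\sigma(W)$ is improper for $b$ in every phase above $m$.

If $\sigma(W)$ is a hold or a put, take any colour other than the one it names.

Otherwise $\sigma(W)$ is a mark, which is improper in phases above $m$. Suppose that $W$ occurs in every $T'_b$, and let $p_b$ be the state just before it. By (†), the action $\sigma(p_bw_1\cdots w_{\gamma-1})$ names $b$. So the states $p_b$ are pairwise distinct. Since $|B|>|V|$, some $p_b$ is not a snapshot, and hence is auxiliary.

In that tour $w_1$ is entered by a proper put, so the phase is $bk(w_1)$. The phase does not change during $W$. As the mark at $W$ is proper, $bk(w_1)\ne fr(w_\gamma)$. Then $W$ is bad, a contradiction. This proves the claim.

Now list the windows of $\rho_1$ and then those of $\rho_2$. If $\sigma$ passes at all of them, choose any colour $b$. Otherwise apply the claim to the first window $W$ at which it does not pass, and choose the resulting $b$. The runner aims to follow
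$$T'_b\;g_{m+1}^b\;\rho_1\;g_{m+2}^b\;\rho_2\;end, \tag{2}$$
and to stop at the guard's first improper action. If $W$ exists, this happens at $W$ at the latest.

The windows of (2) up to the stopping point, or up to $end$ if there is none, are pairwise distinct. Those of $T'_b$ are distinct, and those containing a main gate are located by that gate. The others are distinct windows of the solution. None of these occurs in $T'_b$, by (†) if $\sigma$ passes there, and by the claim in the case of $W$. So a $\gamma$-recall strategy can prescribe the runner's actions at all these times independently.

He follows $T'_b$ as before. While $g_{m+i}^b$ is in the window, the next state of (2) is $e_i$. His action $(b,0,\square)$ produces it, whether the guard passes or holds, and these are her only proper actions at $e_i$ in that phase. At the windows of the solution where she passes, he plays colour $b$ with the bit and guess used by the solution. The other agents' bits agree with the solution by Definition 6.

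He therefore wins by (W2) if he stops, and by (W3) otherwise. ∎

**Theorem 4 (Realisation).** *Let $k\ge2$ and $A\in\Sigma_k^E$. There are an ECGM $\mathcal P$ with $k$ agents and a reachability goal $\psi$ such that*
$$A=Sp(\mathcal P,\ \exists x_1\,\forall x_2\,\exists x_3\cdots\psi),$$
*where the prefix has $k$ alternating quantifiers. Both can be computed from an alternating machine for $A$ and its time bound. For even $k$, the sentence can moreover be taken to hold with perfect recall.*

*Proof.* For a queue machine $M$, let $\phi_M=Q_1x_1\cdots Q_kx_k\,\theta_M$. Its last two quantifiers are $\forall x_{k-1}\exists x_k$. For $j\le k-2$, every table $h_j$ is the restriction of a strategy. So Lemmas 2 and 3 give $Sp(\mathcal P_M,\phi_M)=L(M)$.

For odd $k$, apply Lemma 1 to $A$ and take $\phi_M$. For even $k$, apply it to $\mathbb N^+\setminus A$ and take $\neg\phi_M$, moving the negation past the quantifiers.

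Finally, with perfect recall the guard can play $gate(m+1)$ at $g_1^b$, and $hold(b)$ at every later visit to $e_1$. No run consistent with this is won by the runner. Hence $\mathcal P_M\models_\omega\neg\phi_M$. ∎

### 4.2 Upper Bound

We now consider arbitrary sentences, where quantifiers, temporal operators and epistemic operators are freely nested. For a tuple $\bar x$ of strategy variables, one per agent, and $\lambda=out(s,\bar x)$, we use two kinds of *basic statement*:

- $N(\bar x,s,t)$, meaning $\lambda(1)=t$;
- $R(\bar x,s,T,t)$, meaning that $\lambda$ reaches $t$ with all earlier states in $T\subseteq S$.

**Lemma 5 (Normal Form).** *From $\mathcal P$ and a $\Sigma_k$ sentence $\phi$ one can compute a prenex statement $\Psi$, with a $\Sigma_k$ prefix of strategy quantifiers and a Boolean combination of basic statements as matrix, such that for every $\gamma\le\omega$, $\mathcal P\models_\gamma\phi$ iff $\Psi$ holds over $\gamma$-recall strategies.*

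*Proof.* We define a translation $[\psi]_s$ for each $s\in S$. It replaces atoms by their truth values at $s$, commutes with connectives and quantifiers, and satisfies
$$[K_i\psi]_s=\bigwedge_{t\sim_i s}[\psi]_t,\qquad [X\psi]_s=\bigvee_{t}\big(N(\bar x,s,t)\wedge[\psi]_t\big),$$
$$[\psi\,U\psi']_s=\bigvee_{T,\,t}\Big(R(\bar x,s,T,t)\wedge[\psi']_t\wedge\bigwedge_{u\in T}[\psi]_u\Big).$$
Correctness follows by induction from Definition 3. Subformulas occur only positively in these three clauses, so the pattern of quantifiers along each branch is preserved. Rename the bound variables of $[\phi]_{s_0}$ apart and pull the quantifiers out block by block. ∎

For $\gamma=\omega$, strategies are finite labellings of the tree $S^*$, and basic statements are definable in its monadic second-order theory. This theory is decidable [11], so we recover the decidability of model checking with perfect recall [2].

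**Theorem 6 (Characterisation).** *For $k\ge2$, the recall spectra of $\Sigma_k$ sentences in finite ECGM are exactly the sets in $\Sigma_k^E$. The recall spectra of ESL are exactly the sets in $\bigcup_k\Sigma_k^E$.*

*Proof.* Theorem 4 gives one inclusion. For the other, fix $\mathcal P$ and $\phi$, and take $\Psi$ from Lemma 5. A $\gamma$-recall strategy is a table of size $2^{O(\gamma)}$. An alternating machine guesses these tables following the prefix of $\Psi$. It evaluates each basic statement by simulating the outcome until a window repeats, which suffices by (R). The total time is $2^{O(\gamma)}$. ∎

The first level behaves differently.

**Theorem 7 (Existential Sentences).** *The recall spectra of $\Sigma_1$ sentences in finite ECGM are exactly $\emptyset$ and the sets $\{\gamma\mid\gamma\ge n\}$ for $n\ge1$. Such a spectrum is non-empty iff the sentence holds with perfect recall. In particular, non-emptiness is decidable.*

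*Proof.* Here $\Psi$ is existential. A strategy can be reproduced with any larger recall, including $\omega$, without changing outcomes. So truth is preserved as $\gamma$ grows.

Suppose that $\Psi$ holds for $\omega$, and fix witnesses. Its matrix mentions finitely many outcomes. Choose $\ell\ge1$ such that each of them has visited all its states before time $\ell$.

Let $\kappa$ be the prefix of one of these outcomes up to time $\ell$. Its last state first occurs at some time $i<\ell$. Extend $\kappa$ to a run $\hat\kappa$ by repeating $\kappa(i+1)\cdots\kappa(\ell)$ forever. This run satisfies the same basic statements as the original outcome. From time $\ell$ on it has period $d=\ell!$.

Fix one joint action for each transition of $\mathcal P$, and let $\gamma=\ell+d+1$. Keep each witness unchanged on sequences of length at most $\ell$. On a longer sequence $w$, let it play its agent's component of the fixed joint action that leads from the last state of $w$ to:

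- $\hat\kappa(|w|)$ if $|w|<\gamma$, where $\kappa$ consists of the first $\ell+1$ states of $w$;
- the $d$-th state of $w$ from the end if $|w|=\gamma$.

Where this prescription is undefined, it plays any enabled action. By induction on time, each of the outcomes considered becomes the corresponding $\hat\kappa$. So $\Psi$ holds for this finite $\gamma$.

It remains to realise the listed sets. The sets $\emptyset$ and $\mathbb N^+$ are trivial. For $n\ge2$, take a one-agent model with a path $s_0\to a_1\to\dots\to a_{n-1}$, a choice at $a_{n-1}$ between $p$ and a sink $q$, and a transition $p\to a_1$. The sentence $\exists x_1(Fp\wedge Fq)$ holds iff the first two visits to $a_{n-1}$ have different windows, that is, iff $\gamma\ge n$. ∎

By contrast, one alternation makes the basic questions about the recall bound undecidable.

**Theorem 8 (Undecidability).** *Take as input a finite two-agent ECGM $\mathcal P$ and a sentence $\phi=\exists x_1\forall x_2\,\psi$, where $\psi$ is a reachability goal. Deciding whether $\mathcal P\models_\gamma\phi$*

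1. *for some finite $\gamma$ is $\Sigma^0_1$-complete;*
2. *for all finite $\gamma$ is $\Pi^0_1$-complete;*
3. *for all sufficiently large finite $\gamma$ is $\Sigma^0_2$-complete;*
4. *for infinitely many finite $\gamma$ is $\Pi^0_2$-complete.*

*Hardness holds even for inputs with $\mathcal P\models_\omega\phi$.*

*Proof.* The upper bounds hold because $\mathcal P\models_\gamma\phi$ is decidable uniformly in $\mathcal P$, $\phi$ and $\gamma$.

Let $E_e$ be the $e$-th computably enumerable set. Let $A_e$ be the set of steps at which its enumeration produces a new element. Both $A_e$ and its complement are decidable in time $2^{O(\gamma)}$, with machines and bounds computable from $e$. By Theorem 4, both are effectively spectra of inputs that hold with perfect recall.

Now $A_e$ is non-empty iff $E_e$ is, and infinite iff $E_e$ is. These properties of $e$ are $\Sigma^0_1$-complete and $\Pi^0_2$-complete respectively [13], which gives items 1 and 4. The complement of $A_e$ gives items 2 and 3. ∎

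By item 1, no computable function of the input bounds the least $\gamma$ at which the first agent wins, when there is one. By item 3, it is undecidable whether truth under bounded recall converges to truth under perfect recall.

## 5 Conclusions

We determined how the truth of an ESL sentence in a finite model can depend on the recall bound. Existential sentences define thresholds. For $k\ge2$, the $\Sigma_k$ sentences define exactly the unary sets in the $k$-th level of the exponential hierarchy. The lower bound uses a single quantifier prefix, no epistemic operator and no nested temporal operator. So knowledge adds no new spectra, and the undecidability results do not depend on how histories are treated under nested operators.

Two questions remain open. First, our models rely on concurrency, since the runner inspects the guard's action as it is played. We do not know which spectra arise in turn-based models. Second, we use $k$ agents to reach level $k$. It would be interesting to know whether two agents, quantified repeatedly, already yield the whole hierarchy.

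## References

[1] T. Ågotnes, D. Walther. A logic of strategic ability under bounded memory. *J. Logic Lang. Inf.* 18, 2009.

[2] F. Belardinelli. Reasoning about knowledge and strategies: Epistemic Strategy Logic. *Proc. Strategic Reasoning*, EPTCS 146, 2014.

[3] F. Belardinelli, A. Lomuscio, V. Malvone, E. Yu. Approximating perfect recall when model checking strategic abilities: theory and applications. *J. Artif. Intell. Res.* 73, 2022.

[4] T. van Aardenne-Ehrenfest, N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin* 28, 1951.

[5] K. Chatterjee, T. A. Henzinger, N. Piterman. Strategy logic. *Inf. Comput.* 208, 2010.

[6] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10, 1980.

[7] N. D. Jones, A. L. Selman. Turing machines and the spectra of first-order formulas. *J. Symb. Logic* 39, 1974.

[8] F. Laroussinie, N. Markey. Satisfiability of ATL with strategy contexts. *Proc. GandALF*, 2013. arXiv:1307.4478.

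[9] E. Lehrer. Repeated games with stationary bounded recall strategies. *J. Econ. Theory* 46, 1988.

[10] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Logic* 15, 2014.

[11] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.

[12] J. Renault, M. Scarsini, T. Tomala. A minority game with bounded recall. *Math. Oper. Res.* 32, 2007.

[13] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[14] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.

[15] S. Vester. Alternating-time temporal logic with finite-memory strategies. *Proc. GandALF*, 2013. arXiv:1307.4476.

[16] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
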